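# Shared vs. Separate Feedback in the Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under independent feedback, all transmitters of a multiple-access channel (MAC) hear one independent copy of the channel output. Under doubly-independent feedback, each hears its own copy. We ask how much of the feedback gain depends on the transmitters hearing the same signal, and show that almost all of it can. There are two-user discrete memoryless MACs, with growing alphabets, whose sum capacities under no, doubly-independent, perfect, and independent feedback approach the proportions $1:1:2:4$. The factors 2 and 4 are the largest possible. With $K$ users, perfect feedback can beat doubly-independent feedback by a factor approaching $K$, which is again optimal, although perfect and independent feedback are always within a factor of 2. On other channels, doubly-independent feedback beats independent feedback by a factor approaching at least $K^2/(2K-1)$. Thus neither of these two models dominates the other.

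## I. Introduction

Feedback can enlarge the capacity region of a MAC [2]–[4]. To find out why, Kosut, Effros, and Langberg [1] compared perfect feedback (PF) with two substitutes. In *independent feedback* (IF), the transmitters share a copy of the output drawn with fresh channel noise. In *doubly-independent feedback* (DF), each transmitter gets a separate copy. Their comparison distinguishes three effects: *cooperation*, in which transmitters learn about each other's messages; *innovation*, in which they learn what the receiver saw; and *pooling*, in which the receiver gains a second look at the inputs. The results of [1] do not distinguish IF from DF, and whether the two capacity regions ever differ is left open there.

Each transmitter's feedback has the same conditional distribution in the two models. The only difference is whether the transmitters hear the same realization, a property we call *agreement*. One might expect agreement to matter little. Common randomness alone does not enlarge these capacity regions, and several separate copies hold more information than one shared copy.

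**Question 1.** *How much of the feedback gain can depend on agreement? Can a MAC get the largest possible gain from shared feedback and almost none from separate feedback?*

We show that it can (Theorem 3). We construct two-user MACs, indexed by a large parameter $P$, whose sum capacity is $P$ without feedback, $P$ with DF, $2P$ with PF, and $4P$ with IF, each up to $O(\sqrt P)$. No two-user MAC gains a factor of more than 2 from PF or more than 4 from IF (Proposition 1).

The contrast with innovation grows with the number $K$ of users. PF and IF stay within a factor of 2 for every $K$, while either can exceed DF by a factor approaching $K$. Separate copies can also be the better resource, again by a factor linear in $K$ (Theorem 4). The table gives the supremum, over discrete memoryless MACs, of the advantage of one model over another. Its upper bounds hold for entire capacity regions, and its lower bounds hold already for sum capacities.

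| Advantage of | $K$ users | Two users |
|---|---|---|
| PF over DF | exactly $K$ | exactly $2$ |
| IF over DF | between $K$ and $2K$ | exactly $4$ |
| DF over IF | between $K^2/(2K-1)$ and $K$ | between $4/3$ and $2$ |
| IF over PF | exactly $2$ | exactly $2$ |

The last row also answers the question in [1] of whether the IF and PF sum capacities can differ.

Both IF and DF are instances of generalized feedback [5]. Related models include noisy feedback [6] and switched feedback [7]. Multiplicative limits on the perfect-feedback gain of Gaussian MACs appear in [8], [9]. Our channels erase their main output unless the inputs pass a joint test. That device has been used to show gains from a cooperation facilitator [10] and from entanglement [11]. Yao and Jafar [12] use it to show that the extremal gain from non-signaling assistance is $K$. As in [10], [12], our test rarely passes on a large product set.

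Our converses use the dependence balance method of Hekstra and Willems [13], which has been extended to generalized feedback and auxiliary receivers [14], [15]. One step adapts the comparison of relay and receiver outputs by El Gamal, Gohari, and Nair [16], together with guessing estimates in the style of Arıkan [17]. The new ingredients are a test that the feedback itself supplies, and a decomposition showing that separate copies of that feedback give almost no help in passing it. We know of no earlier separation of IF from DF.

## II. Model

*Notation:* Logarithms are base 2, and $[N]=\{1,\dots,N\}$. For a tuple $x=(x_1,\dots,x_K)$, we write $x_{-i}$ for the tuple without $x_i$. Time is indexed by $t$, and $X^t$ denotes a sequence up to time $t$. Constants in $O(\cdot)$ depend only on $K$.

A $K$-user MAC, $K\ge2$, is a conditional distribution $p(y|x_1,\dots,x_K)$ on finite alphabets. At time $t$, given the input tuple $X_t$, outputs $Y_t^{(0)},Y_t^{(1)},\dots,Y_t^{(K)}$ are drawn from this distribution, independently of one another and of the past. The receiver observes $Y_t^{(0)}$. After time $t$, transmitter $j$ observes

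- nothing in the no-feedback (NF) model,
- $Y_t^{(0)}$ in the PF model,
- $Y_t^{(1)}$ in the IF model,
- $Y_t^{(j)}$ in the DF model.

For $K=2$ these are the models of [1].

The messages $M=(M_1,\dots,M_K)$ are independent and uniform. Each input is a function of its transmitter's message and past feedback. For a model $\mathrm A$, let $\mathcal C_{\mathrm A}$ be the capacity region under vanishing average error probability, and let $C_{\mathrm A}$ be the sum capacity. The advantage of model $\mathrm A$ over model $\mathrm B$ is

$$\rho_K(\mathrm A,\mathrm B)=\inf\{\lambda:\ \mathcal C_{\mathrm A}\subseteq\lambda\,\mathcal C_{\mathrm B}\text{ for every $K$-user MAC}\}.$$

We write $c_j=\max_{p(x_j),x_{-j}}I(X_j;Y|X_{-j}=x_{-j})$ for the single-user capacities.

## III. Perfect and independent feedback are within a factor of two

The following elementary inclusions give all the upper bounds in the table.

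**Proposition 1.** *For every $K$-user MAC, $C_{\rm PF}\le\sum_jc_j$ and*

$$\mathcal C_{\rm PF}\subseteq K\mathcal C_{\rm NF},\qquad \mathcal C_{\rm IF}\subseteq2\mathcal C_{\rm PF},\qquad \mathcal C_{\rm PF}\subseteq2\mathcal C_{\rm IF},\qquad \mathcal C_{\rm DF}\subseteq K\mathcal C_{\rm IF}.$$

*In particular, $\rho_K(\mathrm{PF},\mathrm{DF})\le K$ and $\rho_K(\mathrm{IF},\mathrm{DF})\le2K$.*

*Proof.* Under PF, the cut-set bound [18, Ch. 18] gives $R_j\le c_j$. Time sharing achieves $(c_1,\dots,c_K)/K$ without feedback.

To run an IF code under PF, send each input twice. The transmitters use the first output, and the receiver uses the second. To run a DF code under IF, send each input $K$ times and let transmitter $j$ use the $j$th feedback symbol.

If a PF code of length $n$ is run under IF, every transmitter can recover all messages by applying the decoder to its feedback. The transmitters then act as a single encoder. Since $\sum_jR_j\le\max_{p(x)}I(X;Y)$, another $n+o(n)$ uses deliver the messages.

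The last claim follows from $\mathcal C_{\rm NF}\subseteq\mathcal C_{\rm DF}$. ∎

## IV. Separate feedback may lose almost the entire gain

### A. List channels and sparse sets

A *random set of density $\gamma$* contains each element of its ground set independently with probability $\gamma$. The *list channel of density $\gamma$* maps an input $x$ to $\{x\}\cup\Lambda$, where the noise $\Lambda$ is such a set. For $\gamma=0$ this channel is noiseless. For $\gamma>0$, the output distribution has likelihood ratio $\mathbf 1(x\in\cdot)/\gamma$ with respect to the distribution of $\Lambda$. Hence, whenever $\Lambda$ is independent of $(X,S,T)$,

$$I(X,S;\{X\}\cup\Lambda\mid T)\le\log(1/\gamma).\tag{1}$$

Fix $K$, let $d$ be a large integer, and set

$$P=d^2,\qquad\delta=2^{-d},\qquad s=4^d,\qquad N\in\{2^P,4^P\}.$$

**Definition 1.** A set $L\subseteq[N]^K$ is *sparse* if, for each $i\in[K]$ and all $\mathcal A\subseteq[N]$ and $\mathcal B\subseteq[N]^{K-1}$ of size $s$, at most $4\delta s^2$ points $x\in L$ satisfy $x_i\in\mathcal A$ and $x_{-i}\in\mathcal B$.

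Subsets of sparse sets are sparse. The line $[N]\times\{1\}^{K-1}$ is sparse because $s\le4\delta s^2$.

**Lemma 2.** *Let $\Lambda\subseteq[N]^K$ be a random set of density $\delta$. For large $d$, with probability at least $1-4^{-P}$, the set $\Lambda\cup\{x\}$ is sparse for every $x$.*

*Proof.* There are at most $KN^{Ks}\le K2^{2Kd^24^d}$ choices of $(i,\mathcal A,\mathcal B)$. For each, the number of points of $\Lambda$ counted in Definition 1 is binomial with mean $\delta s^2=8^d$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-8^d/3)$. Take a union bound, and note that adding $x$ raises each count by at most one. ∎

### B. The ticket channel

Transmitter $j$ sends $X_j=(A_j,B_j,U_j)$. We call $A_j\in[N]$ its *probe* and $B_j\in[N]$ its *payload*. The third part is $U_j=(L_j,V_j)$, where the *ticket* $L_j$ is a sparse subset of $[N]^K$ and $V_j$ is a $K$-tuple of subsets of $[N]$.

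Let $F=1$ if $U_1=\dots=U_K$ and $B=(B_1,\dots,B_K)\in L_1$, and let $F=0$ otherwise. The output is

$$Y=(F,\ U,\ Z_1,\dots,Z_K,\ \Gamma),$$

with the following components, all using independent noise.

- If $F=1$, then $U=U_1$, and the *payload list* $Z_j$ is the output of a list channel of density $\gamma$ on $[N]$ with input $B_j$. If $F=0$, then $U$ and all $Z_j$ are erased.
- The *probe list* $\Gamma$ is the output of a list channel of density $\delta$ on $[N]^K$ with input $A=(A_1,\dots,A_K)$.

The *clean version* has $N=2^P$ and $\gamma=0$. The *noisy version* has $N=4^P$ and $\gamma=2^{-P}$. In both, one payload list carries at most $P$ bits.

A probe list carries at most $d$ bits about the probes, but its description is very long. Transmitters that hear the same list can present it as a ticket. Transmitters that hear different lists each hold a valid ticket, but cannot afford to tell the others what it is.

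**Theorem 3.** *Fix $K\ge2$ and let $d\to\infty$.*

*(a) For the clean version,*
$$C_{\rm NF},C_{\rm DF}=P+O(d),\qquad C_{\rm PF}=KP+O(d),\qquad C_{\rm IF}\ge K(P-3).$$

*(b) For the noisy version, $C_{\rm PF}=KP+O(d)$ and $C_{\rm IF}=2KP+O(d)$. If $K=2$, then also $C_{\rm NF},C_{\rm DF}=P+O(d)$.*

*Consequently,*
$$\rho_K(\mathrm{PF},\mathrm{DF})=K,\quad \rho_K(\mathrm{IF},\mathrm{DF})\ge K,\quad \rho_2(\mathrm{IF},\mathrm{DF})=4,\quad \rho_K(\mathrm{IF},\mathrm{PF})=2.$$

*Proof.* *Upper bounds for PF and IF:* If $X_{-j}$ is fixed, then $U$ is a function of $F$. Given $F$, only $Z_j$ and $\Gamma$ depend on $X_j$. Thus

$$c_j\le P+d+1.\tag{2}$$

Proposition 1 gives $C_{\rm PF}\le K(P+d+1)$ and $C_{\rm IF}\le2K(P+d+1)$.

*Achievability for NF:* All transmitters use the line $[N]\times\{1\}^{K-1}$ as ticket and a fixed $V$. Only $B_1$ varies. With $B_1$ uniform, this achieves at least $\log N-\log(1+N\gamma)\ge P-1$.

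*Achievability for PF and IF:* Transmitter $j$ sends the $t$th symbol of a codeword as its probe $A_{j,t}$. If the probe list fed back at time $t$ is sparse, all transmitters use it as their ticket at time $t+1$ and send $B_{j,t+1}=A_{j,t}$. Otherwise, and at time 1, they use the ticket $\{(1,\dots,1)\}$ and payloads equal to 1. At time $t+2$, they set $V$ equal to the payload lists fed back at time $t+1$. At times 1 and 2 they use a fixed $V$. Since the feedback is shared, $F=1$ at all times.

Let $\tilde Y_t$ consist of $V_{t+2}$ and the receiver's own payload lists at time $t+1$. The map from $A_t$ to $\tilde Y_t$ is a memoryless MAC. With independent uniform inputs, the rates $I(A_j;\tilde Y)$ are simultaneously achievable.

If the probe list was sparse, $A_j$ lies in the intersection of two lists contained in $\tilde Y$. Under IF these lists have independent noise, so the intersection has expected size at most $1+N\gamma^2\le2$. Conditioning on whether the probe list was sparse, and using Lemma 2 and Jensen's inequality, we get

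$$H(A_j|\tilde Y)\le1+4^{-P}\log N+1\le3.$$

Hence $C_{\rm IF}\ge K(\log N-3)$. Under PF the two lists coincide and have expected size at most $1+N\gamma\le2N2^{-P}$. The same calculation gives $C_{\rm PF}\ge K(P-3)$.

*Converse for DF:* The bound $C_{\rm DF}\le P+O(d)$ is proved in Appendix A for the clean version and in Appendix B for the two-user noisy version. It also bounds $C_{\rm NF}$.

The statements about $\rho_K$ now follow from Proposition 1. ∎

## V. Separate feedback may be better than shared feedback

Agreement matters in Theorem 3 because the useful feedback is too long to pass on. If it is instead short and rarely seen, separate copies give the transmitters $K$ chances to see it.

Let $N=2^P$ and $h=\lfloor\sqrt d\rfloor$. Fix a coloring $\chi:[N]^K\to[2^d]$ all of whose color classes are sparse. For large $d$, a uniformly random coloring has this property with positive probability, by Lemma 2 and a union bound.

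In the *color channel*, transmitter $j$ sends $h$ probes in $[N]$, a payload $B_j\in[N]$, a declared color $U_j\in[2^d]$, and a *report* in $([2^d]\cup\{\mathsf e\})^h$. The output has three parts:

- all $K$ reports;
- the color of each of the $h$ probe tuples, each shown independently with probability $1/(Kh)$ and otherwise replaced by $\mathsf e$;
- the tuple $B$ if $U_1=\dots=U_K=\chi(B)$, and $\mathsf e$ otherwise.

**Theorem 4.** *Fix $K\ge2$ and let $d\to\infty$. For the color channel,*

$$C_{\rm DF}\ge KP-O(d^{3/2}),\qquad C_{\rm IF}\le\Big(2-\frac1K\Big)P+O(d^{3/2}).$$

*Consequently, $\rho_K(\mathrm{DF},\mathrm{IF})\ge K^2/(2K-1)$.*

*Proof.* Under DF, each transmitter sends $h$ new codeword symbols as probes in every use, and reports the colors it saw in the previous use. A probe tuple's color is reported with probability

$$\pi=1-\Big(1-\frac1{Kh}\Big)^K,\qquad\text{where}\qquad 1-\frac1{2h}\le h\pi<1.$$

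Tuples with reported colors join a first-in, first-out queue. They are sent as payloads, one per use, with the correct declared color. The arrivals are i.i.d. with mean less than one, so with high probability $o(n)$ extra uses clear the queue after $n$ uses.

The receiver learns from the reports which codeword position each payload represents. Each user therefore sees an erasure channel supporting $h\pi P$ bits per use. This proves the first bound. The second is proved in Appendix C. ∎

## VI. Conclusions and open problems

Agreement is a fourth source of feedback gain, alongside the three identified in [1]. Replacing the receiver's output by a shared independent copy never costs more than a factor of 2. Replacing it by separate copies can cost a factor approaching $K$, which is the whole of the largest possible gain.

Two constants studied here remain undetermined: $\rho_K(\mathrm{IF},\mathrm{DF})$ for $K\ge3$, and $\rho_K(\mathrm{DF},\mathrm{IF})$ for all $K$. We know each within a factor of 2. The noisy ticket channel is a candidate for showing that the first equals $2K$. Our converse for it uses the fact that each payload is overheard by only one other transmitter.

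Our examples have very large alphabets. It would be interesting to know whether IF and DF differ for the Gaussian MAC or for binary-input channels.

## Appendix A: Converse for Theorem 3(a)

We use three consequences of the chain rule.

- **(D1)** $I(S;S'|T,C)\le I(S;S'|T)+H(C|T)$.
- **(D2)** If $C\to(S,T)\to S'$ is a Markov chain, then $I(S;S'|T,C)\le I(S,C;S'|T)=I(S;S'|T)$. The same holds with $S$ and $S'$ exchanged.
- **(D3)** If $C$ is a function of $(S,T)$ and $C'$ is a function of $(S',T)$, then $I(S;S'|T,C,C')\le I(S;S'|T)-I(C;C'|T)$.

The first lemma says that a payload in a sparse set either has a predictable side or uses up dependence.

Let $B$ be a random element of $[N]^K$, and fix $i$. Call a value of $B_i$, or of $B_{-i}$, *heavy* if its probability exceeds $1/s$. Let $G'$ equal $B_i$ if that value is heavy, and $*$ otherwise. Define $G''$ from $B_{-i}$ in the same way. Let $E$ be the event $G'=G''=*$. Finally, let $G=(G',G'')$ outside $E$, and $G=(*,*,B)$ on $E$. Thus $G$ always reveals $B_i$ or $B_{-i}$.

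**Lemma 5.** *Suppose that $B$ is supported on a sparse set $L$, that $B_i$ is a function of $S$, and that $B_{-i}$ is a function of $S'$. Then*

$$H(G',G'')\le4d,\qquad H(G)\le4d+\mathbb P(E)K\log N,\tag{3}$$

$$I(S;S'|G)\le I(S;S')-d\,\mathbb P(E)+4.\tag{4}$$

*Proof.* Each side has fewer than $s=4^d$ heavy values, which gives (3).

Let $p=\mathbb P(E)$. Conditioning on $(G',G'')$ does not increase $I(S;S')$, by (D3). This proves (4) if $p=0$. Otherwise, applying (D3) once more on the event $E$ gives

$$I(S;S'|G)\le I(S;S')-p\,I(B_i;B_{-i}|E).$$

Let $\mu$ and $\nu$ be the distributions of $B_i$ and $B_{-i}$ restricted to non-heavy values, without renormalization. Each can be increased to a probability vector with entries at most $1/s$. Such a vector is a mixture of uniform distributions on sets of size $s$. Sparsity therefore gives $(\mu\times\nu)(L)\le4\delta$.

Given $E$, the two marginals are bounded by $\mu/p$ and $\nu/p$. Their product gives $L$ probability at most $4\delta/p^2$, while the joint distribution gives it probability one. By data processing,

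$$p\,I(B_i;B_{-i}|E)\ge p\log\frac{p^2}{4\delta}=pd-2p-2p\log\frac1p\ge pd-4.\qquad∎$$

Now fix a DF code of length $n$ for either version of the ticket channel. A superscript $(\ell)$ marks a component of $Y^{(\ell)}$. The components $F_t$ and $U_t$ are the same in all copies. We call $Z^{(\ell)}_{j,t}$ a *cross list* if $\ell\in[K]$ and $\ell\ne j$.

*Splitting the probe lists:* Fix a time and a transmitter $\ell$. Write the noise of $\Gamma^{(\ell)}$ as a union $\Lambda_1\cup\dots\cup\Lambda_K$ of independent random sets of density $\eta$, where $(1-\eta)^K=1-\delta$. Note that $\eta\ge\delta/K$.

For $i\in[K]$, *cut $i$* separates transmitter $i$ from the other transmitters. Call the side containing $\ell$ near and the other side far, and write points of $[N]^K$ as $(x_{\rm near},x_{\rm far})$. Define

$$Q_{i\ell}=\{A_{\rm far}\}\cup\{x_{\rm far}:(A_{\rm near},x_{\rm far})\in\Lambda_i\}.$$

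This construction has two properties.

1. Given $A$, the $K^2$ sets $Q_{i\ell}$ are independent. Each is the output of a list channel of density $\eta$ whose input is the corresponding $A_{\rm far}$.
2. We have
$$\Gamma^{(\ell)}=(\{A_{\rm near}\}\times Q_{i\ell})\ \cup\ \{x\in\Lambda_i:x_{\rm near}\ne A_{\rm near}\}\ \cup\ \bigcup_{m\ne i}\Lambda_m .$$
Given $A$, the last two sets are independent of $Q_{i\ell}$, and their distribution depends only on $A_{\rm near}$. So, for any single cut $i$, the near side can generate $\Gamma^{(\ell)}$ from its own probes, $Q_{i\ell}$, and fresh randomness.

*Dependence balance across one cut:* Fix $i$. Let $S_t$ consist of the message of transmitter $i$ and its feedback up to time $t$. Let $S'_t$ consist of the same variables for all other transmitters. Recursively define a transcript

$$T_{i,t}=\big(F_t,\ U_t,\ G_{i,t},\ \text{all cross lists at time }t,\ (Q_{i\ell,t})_{\ell\in[K]}\big).$$

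Here $G_{i,t}$ is defined as follows. Given any value of $(T_i^{t-1},F_t,U_t)$ with $F_t=1$, the payload $B_t$ is supported on the sparse ticket contained in $U_t$. Let $G_{i,t}$ and $E_{i,t}$ be the variable and event of Lemma 5 for this conditional distribution. If $F_t=0$, then $G_{i,t}$ is constant and $E_{i,t}$ does not occur.

Let $\Delta_t=I(S_t;S'_t|T_i^t)$, so that $\Delta_0=0$. We pass from $\Delta_{t-1}$ to $\Delta_t$ in five steps.

1. Conditioning on $F_t$ adds at most 1, by (D1).
2. Given $F_t$, both sides know $U_t$. Conditioning on it subtracts at least $H(U_t|T_i^{t-1},F_t)$, by (D3).
3. Conditioning on $G_{i,t}$ adds at most $4-d\,\mathbb P(E_{i,t})$, by (4).
4. Given $F_t$, each cross list and each $Q_{i\ell,t}$ is generated from the inputs of one side with fresh noise. Conditioning on them adds nothing, by (D2).
5. Each side can now generate its new feedback from its own inputs, the transcript, and its own fresh randomness. For the probe lists this is property 2. Appending the feedback to $S_{t-1}$ and $S'_{t-1}$ changes nothing, by (D2).

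Since $\Delta_n\ge0$, we conclude that

$$\sum_{t=1}^n\Big[H(U_t|T_i^{t-1},F_t)+d\,\mathbb P(E_{i,t})\Big]\le5n.\tag{5}$$

*Combining the cuts:* Let $T_t=(T_{1,t},\dots,T_{K,t})$. Assume from here on that the channel is the clean version or that $K=2$.

If $F_t=1$, then either some $G_{i,t}$ reveals $B_{-i,t}$, or every $G_{i,t}$ reveals $B_{i,t}$. So these variables leave at most one payload undetermined. The cross lists for that payload carry at most $P$ bits: in the clean version $\log N=P$, and for $K=2$ there is only one such list. The cross lists for determined payloads carry no further information.

By property 1 and (1), the sets $Q_{i\ell,t}$ carry at most $K^2\log(1/\eta)$ bits in total. The chain rule now gives

$$\begin{aligned}I(X_t;T_t|T^{t-1})\le{}&1+H(U_t|T_1^{t-1},F_t)+\sum_{i=1}^KH(G_{i,t}|T_i^{t-1},F_t,U_t)\\&+P+K^2(d+\log K).\end{aligned}$$

Sum over $t$, and use (3), (5), and $\log N\le2d^2$. The result is

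$$\sum_{t=1}^nI(X_t;T_t|T^{t-1})\le n\big[P+6+4Kd+10K^2d+K^2(d+\log K)\big].$$

Hence, if $W\to(X_t,T^{t-1})\to T_t$ is a Markov chain for every $t$, then

$$I(W;T^n)\le n(P+O(d)).\tag{6}$$

*The receiver:* Let $J=(F^n,U^n)$, and let $\mathbf Z$ denote all of the receiver's payload lists. The receiver's noise is never fed back, so (1) shows that its probe lists add at most $nd$ bits. For a sequence of codes with vanishing error probability, Fano's inequality gives

$$n\sum_jR_j\le I(M;J,\mathbf Z)+nd+o(n).\tag{7}$$

In the clean version, $(J,\mathbf Z)$ is a function of $T^n$. Taking $W=M$ in (6) proves $C_{\rm DF}\le P+O(d)$. ∎

## Appendix B: Converse for Theorem 3(b)

Let $K=2$, $N=4^P$, and $\gamma=1/q$ with $q=2^P$. Inequalities (6) and (7) still hold, but the receiver's lists are no longer part of the transcript. We must show that the receiver gains little by pooling them with the cross lists. The next lemma shows that a cross list remains nearly as informative as a fresh list, unless the side information says a great deal about its noise.

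**Lemma 6.** *Let $X\in[N]$. Suppose that, given $X$, each of $Z$ and $Z'$ is distributed as the output of the list channel of density $1/q$, and $Z$ is independent of $(\Omega,Z')$. Then, with $\lambda=\log(1+\ln N)$,*

$$I(X;Z|\Omega)\le I(X;Z'|\Omega)+\frac{I(\Omega;Z'|X)}P+1+2\lambda+\log(1+P).$$

*Proof.* For each value of $\Omega$, order $[N]$ by decreasing conditional probability, and let $r$ be the rank of $X$. The element of rank $r$ has probability at most $1/r$, so $H(X|\Omega)\ge\mathbb E\log r$. Also, any random variable $v\in[N]$ satisfies

$$H(v)\le\mathbb E\log v+\lambda,\tag{8}$$

by comparison with the distribution proportional to $1/v$.

To bound $I(X;Z|\Omega)$, reveal whether $r\le q$ at a cost of one bit. Use (8) when $r\le q$ and (1) otherwise. This gives

$$I(X;Z|\Omega)\le\mathbb E\log\min(r,q)+1+\lambda.\tag{9}$$

Let $r'$ and $r''$ be the numbers of elements of rank at most $r$ in $Z'$ and in $Z$, respectively. Since $X$ is a function of $(r',Z',\Omega)$, (8) gives

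$$I(X;Z'|\Omega)\ge\mathbb E\log r-\mathbb E\log r'-\lambda.\tag{10}$$

Given $(X,\Omega)$, we have $r''=1+\beta$, where $\beta$ is binomial with mean $\mu\le r/q$. A binomial variable satisfies $\mathbb E[\beta f(\beta)]\le\mu\,\mathbb Ef(\beta+1)$ for nondecreasing $f$. Hence, for positive integers $a$ and $m$,

$$\mathbb E(\beta+a)^m\le(\mu+a)\,\mathbb E(\beta+a+1)^{m-1}.$$

Iterating gives $\mathbb E[(r'')^P|X,\Omega]\le(P+r/q)^P$.

Now use the variational inequality $\mathbb E_{p_1}f\le D(p_1\|p_0)+\log\mathbb E_{p_0}2^f$. Take $p_1$ and $p_0$ to be the distributions of $Z'$ and $Z$ given $(X,\Omega)$. Take $f$ to be $P$ times the logarithm of the number of elements of rank at most $r$. The divergence averages to $I(\Omega;Z'|X)$, so

$$\mathbb E\log r'\le\frac{I(\Omega;Z'|X)}P+\log(1+P)+\mathbb E\log\max(1,r/q).\tag{11}$$

Since $r/\max(1,r/q)=\min(r,q)$, the lemma follows from (9)–(11). ∎

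*Private noise:* For $K=2$, the two cuts coincide. The part of $\Gamma^{(\ell)}$ with $x_\ell=A_\ell$ is determined by $A_\ell$ and $Q_{1\ell}\cup Q_{2\ell}$. We may generate the same process by giving each $Q_{i\ell}$ its own noise, and taking the part of $\Gamma^{(\ell)}$ with $x_\ell\ne A_\ell$ from a separate random set of density $\delta$.

Let $W$ consist of the messages, these separate sets, and the noise of the lists $Z^{(1)}_1$ and $Z^{(2)}_2$, for all times. Then $X_t$ is a function of $(W,T^{t-1})$, and the noise in $T_t$ is independent of $(W,T^{t-1})$. In particular, (6) applies to $W$.

*The entropy of $J$:* Take $S_t$ and $S'_t$ from cut 1. The chain rule and the conditional independence of the feedback copies give

$$\begin{aligned}I(S_t;S'_t)-I(S_{t-1};S'_{t-1})&=I(Y_t^{(1)};S'_{t-1}|S_{t-1})+I(S_t;Y_t^{(2)}|S'_{t-1})\\&\le c_2+c_1.\end{aligned}$$

Both transmitters know $J$. By (2),

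$$H(J)\le I(S_n;S'_n)\le2n(P+d+1).\tag{12}$$

*Replacing the receiver's lists:* Index the $2n$ payloads by $m=2(t-1)+j$. For payload $m$, write $b_m$ for its value, $f_m$ for the flag $F_t$, $Z_m$ for the receiver's list, and $Z'_m$ for the cross list. Define

$$\Pi_m=\begin{cases}T^{t-1},&j=1,\\(T^{t-1},Z'_{m-1}),&j=2,\end{cases}\qquad\Pi_{2n+1}=T^n.$$

Then $(\Pi_m,Z'_m)$ is a function of $\Pi_{m+1}$, and $(b_m,f_m)$ is a function of $(W,\Pi_m)$. Put

$$\Omega_m=(J,\Pi_m,Z_{m+1},\dots,Z_{2n}),\qquad\Psi_m=I(W;J,\Pi_m,Z_m,\dots,Z_{2n}).$$

The endpoints are $\Psi_1=I(W;J,\mathbf Z)$ and $\Psi_{2n+1}=I(W;T^n)$.

The noise of $Z_m$ is independent of $(W,\Omega_m,Z'_m)$, and $\Omega_m$ contains $f_m$. Therefore

$$\begin{aligned}\Psi_m-\Psi_{m+1}&\le I(W;Z_m|\Omega_m)-I(W;Z'_m|\Omega_m)\\&\le I(b_m;Z_m|\Omega_m)-I(b_m;Z'_m|\Omega_m)\\&\le\tau_m/P+O(\log P),\end{aligned}\tag{13}$$

where $\tau_m=I(\Omega_m;Z'_m|b_m,f_m)$. The last step is Lemma 6 applied given $f_m=1$. When $f_m=0$, both lists are erased.

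The noise of $Z'_m$ is independent of $(W,\Pi_m)$, so

$$\begin{aligned}\tau_m&\le I(W,\Omega_m;Z'_m|b_m,f_m)\\&=I(J,Z_{m+1},\dots,Z_{2n};Z'_m|W,\Pi_m)\\&\le I(J,\mathbf Z;\Pi_{m+1}|W,\Pi_m).\end{aligned}$$

Summing over $m$, and then using (1) and (12), gives

$$\sum_m\tau_m\le I(J,\mathbf Z;T^n|W)\le H(J)+2nP=O(nP).$$

Summing (13) and applying (6) now yields

$$I(M;J,\mathbf Z)\le\Psi_1\le I(W;T^n)+O(n\log P)\le n(P+O(d)).$$

By (7), $C_{\rm DF}\le P+O(d)$. ∎

## Appendix C: Converse for Theorem 4

Fix an IF code for the color channel, and write $Y'$ for the shared feedback. Let $F_t$ indicate that the payload is delivered at time $t$. Let $U_t=\chi(B_t)$ and $\bar B_t=B_t$ if $F_t=1$, and let both be erased otherwise.

Given any value of $(Y'^{\,t-1},F_t,U_t)$ with $F_t=1$, the payload is supported on a sparse color class, and each $B_{j,t}$ is a function of $M_j$. Apply Lemma 5 to this conditional distribution with $S=M_i$ and $S'=M_{-i}$. This defines $G_{i,t}$, $G'_{i,t}$, $G''_{i,t}$, and $E_{i,t}$. If $F_t=0$, the variables are constant and the event does not occur.

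Consider how $I(M_i;M_{-i}|Y'^{\,t})$ changes during one use.

1. Conditioning on $F_t$ adds at most 1, and conditioning on $U_t$ adds nothing.
2. Conditioning on $G_{i,t}$, and then on $\bar B_t$, adds at most $4-d\,\mathbb P(E_{i,t})$, by (4) and (D3).
3. The reports add nothing, by (D2). The erasure pattern of the probe colors is independent of all preceding variables and also adds nothing.
4. On average $1/K$ colors are shown. They add at most $d/K$, by (D1).

The mutual information starts at zero and is nonnegative, so

$$\sum_{t=1}^n\mathbb P(E_{i,t})\le n\Big(\frac1K+\frac5d\Big).\tag{14}$$

Let $e_t$ be the number of indices $i$ for which $E_{i,t}$ occurs. Suppose that $F_t=1$, and reveal all pairs $(G'_{i,t},G''_{i,t})$, at a cost of at most $4Kd$ bits. If some $B_{-i,t}$ is heavy, at most one payload remains unknown. Otherwise, $B_{i,t}$ remains unknown only if $E_{i,t}$ occurs.

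Thus at most $\max(1,e_t)$ payloads remain unknown. Since $0\le e_t\le K$, this number is at most $1+(1-1/K)e_t$. Hence

$$H(\bar B_t|Y'^{\,t-1},F_t,U_t)\le4Kd+P\Big[1+\Big(1-\frac1K\Big)\sum_{i=1}^K\mathbb P(E_{i,t})\Big].\tag{15}$$

Apart from $\bar B_t$, the pair $(Y^{(0)}_t,Y'_t)$ consists of the reports and two strings of $h$ colors or erasures. These, together with $F_t$ and $U_t$, have entropy $O(hd)=O(d^{3/2})$. By (14) and (15),

$$I(M;Y^{(0),n})\le H(Y^{(0),n},Y'^{\,n})\le n\Big[\Big(2-\frac1K\Big)P+O(d^{3/2})\Big].$$

Fano's inequality completes the proof. ∎
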